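# TIGHT BOUNDS FOR PROJECTIVE PRE-CONDITIONERS BUILT FROM A FIXED NUMBER OF UNIFORM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective pre-conditioner of Belloni and Freund requires a point of large symmetry in a convex body $S\subset\mathbb{R}^m$, which they obtain by averaging on the order of $m$ random points. We determine what can be achieved with $M$ independent uniform points, for every fixed $M$. For $M\le m/2$ and failure probability $\delta\le 1/2$, the best symmetry that can be guaranteed from the samples alone is $m^{-1}(\delta/m)^{1/M}$, up to a factor $O(M^2)$. Polytopes with at most $m+2$ facets show that no rule does better, and the sample mean attains this order on every convex body. In particular, the midpoint of two random points has symmetry $\Omega(m^{-3/2})$ with constant probability, and the exponent is optimal. The same bounds govern the width of the pre-conditioned conic system, up to the barrier parameter.

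## 1. Introduction

Consider the homogeneous conic system

$$F:\quad Ax=0,\qquad x\in C\setminus\{0\},$$

where $C\subset\mathbb{R}^n$ is a regular cone, $A$ has full row rank $m$, and $F$ has an interior solution. Given $\bar s\in\operatorname{int}C^*$, the set $H^\circ_{\bar s}=\{v:\bar s-A^Tv\in C^*\}$ is a convex body with the origin in its interior. Belloni and Freund [1] re-normalize $F$ by $\hat s=\bar s-A^T\hat v$ for some $\hat v\in\operatorname{int}H^\circ_{\bar s}$. They show that the geometry and complexity of the resulting system are controlled by the symmetry of $\hat v$ in $H^\circ_{\bar s}$.

Their analysis takes $\hat v$ to be the mean of $4m\ln^2(1/\delta)$ independent uniform points, which has symmetry at least $1/(2m+3)$ with probability $1-\delta$. Uniform points are expensive, so we ask how much symmetry a given number $M$ of them can provide.

Section 2 states the answer, which for fixed $M$ and $\delta$ is $\Theta(m^{-1-1/M})$. Section 3 constructs the polytopes that limit every method based on the samples alone. Sections 4 and 5 prove that the sample mean reaches this limit on every convex body. For the simplex this is a union bound over $m+1$ facets. A general body can have infinitely many supporting hyperplanes near a typical point, and we replace the count of facets by the trace of an $m\times m$ matrix. Section 6 returns to the system $F$, and Section 7 lists what remains open.

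Apart from [1], the closest earlier work concerns Gaussian comparison for logconcave vectors. Combining [2, Corollary 1.7], the Kannan–Lovász–Simonovits theorem [3], and [13, Corollary 1.3] bounds the expected gauge of the sample mean about the centroid by $O(\sqrt{\ln m/M}+\ln m/M)$. This gives symmetry $\Omega(1/m)$ with constant probability once $M$ is a large multiple of $\ln m$. It says nothing for smaller $M$, because the gauge never exceeds 1. For $M=1$ the order $m^{-2}$ is elementary, and we know of no earlier improvement on that exponent for any fixed $M\ge2$. Our proofs do not use these comparison theorems.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|S|$ for volume. Let $\Delta_k:=\{x\in\mathbb{R}^k_+:\sum_jx_j\le1\}$. For a point $v$ of a convex body $S$,

$$\operatorname{sym}(v,S):=\max\{t: v-t(z-v)\in S\text{ for all }z\in S\},$$

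and we set $\operatorname{sym}(v,S):=0$ for $v\notin S$.

## 2. Sampling Rules and Their Symmetry Guarantees

Let $X^1,\dots,X^M$ be independent and uniformly distributed on a convex body $S\subset\mathbb{R}^m$. A *sampling rule* is a Borel function that produces $\hat v\in\mathbb{R}^m$ from these points and an independent random seed. It has no other access to $S$. It need not be linear, and its output need not lie in the affine hull of the samples.

**Theorem 1.** *Let $M\le m/2$, let $0<\alpha\le1/m$, and put $\lambda:=m(m\alpha/24)^M$. For every sampling rule there is a polytope $S\subset\mathbb{R}^m$, with at most $m+2$ facets and $0\in\operatorname{int}S$, such that*

$$\mathsf P\big(\operatorname{sym}(\hat v,S)\le\alpha\big)\ \ge\ \frac{\lambda}{1+\lambda}.$$

The next theorem shows that no convex body is substantially worse than these examples.

**Theorem 2.** *Let $\hat v=\frac1M\sum_{i=1}^MX^i$. For every convex body $S\subset\mathbb{R}^m$, every $M\ge1$ and every $\alpha>0$,*

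$$\mathsf P\big(\operatorname{sym}(\hat v,S)\le\alpha\big)\ \le\ m\,(71M^2m\alpha)^M .$$

Let $\alpha^*(m,M,\delta)$ be the supremum of those $\alpha$ for which some sampling rule achieves $\operatorname{sym}(\hat v,S)\ge\alpha$ with probability at least $1-\delta$ on every convex body with $0\in\operatorname{int}S$.

**Corollary 1.** *For $M\le m/2$ and $0<\delta\le1/2$,*

$$\frac{1}{71M^2m}\Big(\frac\delta m\Big)^{1/M}\ \le\ \alpha^*(m,M,\delta)\ \le\ \frac{72}{m}\Big(\frac\delta m\Big)^{1/M}.$$

*Proof.* The left inequality is Theorem 2. For the right one, let $\alpha=24(3\delta/m)^{1/M}/m$. If $\alpha\le1/m$, Theorem 1 gives failure probability at least $3\delta/(1+3\delta)>\delta$. If $\alpha>1/m$, take $S$ to be a simplex, in which no point has symmetry above $1/m$. □

Thus, for fixed $\gamma>0$ and fixed $\delta\le1/2$, exactly $\lceil1/\gamma\rceil$ samples are needed to guarantee symmetry $\Omega(m^{-1-\gamma})$ as $m\to\infty$.

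**Remark 1.** We use three immediate properties of symmetry.

(i) It is invariant under invertible affine maps.

(ii) For $v\in S$, we have $\operatorname{dist}(v,\partial S)\le\operatorname{sym}(v,S)\operatorname{diam}S$.

(iii) If an affine function $\ell$ maps $S$ onto $[0,1]$, $v\in S$ and $\ell(v)<1$, then $\operatorname{sym}(v,S)\le\ell(v)/(1-\ell(v))$.

## 3. Polytopes that Limit Every Sampling Rule

In a simplex, all $M$ samples lie within relative distance $\alpha$ of a common facet with probability roughly $m(m\alpha)^M$, when this number is small. We hide the facets by a random shear and random reflections, so that a rule cannot tell in which direction to correct its output. This is an explicit instance of the classical use of diffuse invariant priors in minimax estimation.

**Proof of Theorem 1:** Put $k:=m-M\ge m/2$ and $\rho:=\alpha/2$. Write points of $\mathbb{R}^m$ as $(b,c)\in\mathbb{R}^M\times\mathbb{R}^k$. For $\sigma\in\{\pm1\}^k$ and $\Xi\in\mathbb{R}^{k\times M}$, let $S_0$ consist of the points

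$$b=t\,(1,u),\qquad c=t\operatorname{diag}(\sigma)x+\Xi b,\qquad t\in[0,1],\ u\in\Delta_{M-1},\ x\in\Delta_k .$$

This is a pyramid over a product of two simplices, with apex $0$ and at most $m+2$ facets. Each linear function $\ell_j(b,c):=\sigma_j(c-\Xi b)_j$ maps $S_0$ onto $[0,1]$. For a uniform point of $S_0$, the parameters $t,u,x$ are independent, and $x$ is uniform on $\Delta_k$.

Run the rule on $S_0$, write $\hat v=(\hat b,\hat c)$, and consider the event

$$\mathcal E:=\{\hat b_1>1\}\cup\{\min_j\ell_j(\hat v)\le\rho\}.$$

Choose $\sigma$ uniformly, and give $\Xi$ independent $N(0,R^2)$ entries. Let $(t_i,u^i,x^i)$ be the parameters of the $i$th sample. Let $B$ and $Z$ be the matrices with columns $t_i(1,u^i)$ and $t_i\operatorname{diag}(\sigma)x^i$. Almost surely $B$ is invertible, and the samples are determined by $B$ and

$$\Xi':=\Xi+ZB^{-1}.$$

Given $\sigma$ and all sample parameters, $\Xi'$ is a Gaussian matrix with a fixed shift. Its law is within total variation distance $\min\{1,\|ZB^{-1}\|_F/R\}$ of the unshifted law. By dominated convergence, we may therefore compute $\mathsf P(\mathcal E)$ as if $\Xi'$ were independent of $\sigma$ and the parameters, with an error that vanishes as $R\to\infty$.

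In this independent model, condition on $B$, $\Xi'$ and the seed. Then $\hat v$ is fixed, while $\sigma,x^1,\dots,x^M$ keep their product law. Suppose $\hat b_1\le1$, since otherwise $\mathcal E$ holds. Put $o:=\hat c-\Xi'\hat b$ and $w_i:=t_i(B^{-1}\hat b)_i$. Then

$$\ell_j(\hat v)=\sigma_jo_j+\sum_{i=1}^Mw_ix^i_j,\qquad \sum_{i=1}^Mw_i=\hat b_1\le1 .$$

Let $E_j$ be the event that

- $\sigma_j=-\operatorname{sign}(o_j)$, where $\operatorname{sign}(0):=1$;
- $x^i_j\le\rho$ for every $i$ with $w_i\ge0$;
- $x^i_j>\rho$ for every $i$ with $w_i<0$.

On $E_j$ we have $\ell_j(\hat v)\le\rho\sum_iw_i\le\rho$.

Because $k\rho\le1/2$, the probability $\mathsf P(x^i_j\le\rho)=1-(1-\rho)^k$ lies in $[3k\rho/4,\,1/2]$. Hence the number $N$ of events $E_j$ that occur satisfies

$$\mathsf EN\ \ge\ \frac k2\Big(\frac{3k\rho}4\Big)^M\ \ge\ \lambda':=m\Big(\frac{3m\alpha}{64}\Big)^M\ >\ \lambda .$$

For $j\ne j'$ we have $\mathsf P(x^i_j>\rho,\ x^i_{j'}>\rho)=(1-2\rho)^k\le(1-\rho)^{2k}$. These two events are thus negatively correlated, and so are their complements. It follows that $\mathsf P(E_j\cap E_{j'})\le\mathsf P(E_j)\mathsf P(E_{j'})$, and so $\mathsf EN^2\le\mathsf EN+(\mathsf EN)^2$. By Cauchy–Schwarz, $\mathsf P(N>0)\ge\lambda'/(1+\lambda')$.

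Take $R$ large and then, by averaging, fix $(\sigma,\Xi)$ for which $\mathsf P(\mathcal E)>\lambda/(1+\lambda)$ in the original model.

It remains to move the origin into the interior. Choose $z\in\operatorname{int}S_0$ and put $S:=S_0-\eta z$ with $0<\eta\le\alpha/6$. The uniform law on $S$ tends in total variation to that on $S_0$ as $\eta\to0$. So for small $\eta$ the inequality for $\mathsf P(\mathcal E)$ persists when the samples come from $S$.

On $\mathcal E$, either $\hat v\notin S$, or one of the functions $\ell_j+\eta\ell_j(z)$ is at most $2\alpha/3$ at $\hat v$. These functions map $S$ onto $[0,1]$ and $\alpha\le1/2$, so Remark 1(iii) gives $\operatorname{sym}(\hat v,S)\le\alpha$. □

## 4. The Symmetry of the Sample Mean

To show that the mean is deep, we move the samples inside $S$ so that their sum changes by almost exactly a prescribed Gaussian vector. The first sample carries out most of this displacement, the second carries out most of the remainder, and so on.

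Call a smooth function $U:\mathbb{R}^m\to\mathbb{R}$ a *$q$-potential* if $e^{-U}$ is a probability density, $0\preceq\nabla^2U\preceq I$, and $\mathsf E\nabla^2U(\xi)=qI$ when $\xi$ has density $e^{-U}$. For example, $\|\cdot\|^2/2$ is a $1$-potential. Integration by parts and the Hessian bounds give

$$\mathsf E\,\nabla U(\xi)\nabla U(\xi)^T=qI,\qquad \mathsf E\,(\nabla^2U(\xi))^2\preceq qI. \tag{1}$$

Theorem 2 rests on two lemmas.

**Lemma 1.** *Let $p,\varepsilon\in(0,1)$. Every convex body in $\mathbb{R}^m$ has an invertible linear image $S$ with the following property. There are a $p$-potential $V$ and a random pair $(X,Y)$, with $X$ uniform on $S$ and $Y$ of density $e^{-V}$, such that $\Psi(y):=y-\nabla V(y)$ satisfies*

$$\Psi(\mathbb{R}^m)\subset S,\qquad \mathsf E\|X-\Psi(Y)\|^2\le\varepsilon m,\qquad \operatorname{diam}S\le\sqrt{2\pi}\,m/p .$$

With these objects, let $Y^1,Y^2,\dots$ be independent copies of $Y$, and define the random convex sets

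$$W_0:=\{0\},\qquad W_j:=\sum_{i=1}^j\big(S-\Psi(Y^i)\big).$$

**Lemma 2.** *Let $U$ be a $q$-potential, and let $\xi$ have density $e^{-U}$ and be independent of the $Y^i$. For every $j\ge0$ and every deterministic $m\times m$ matrix $T$ with $j\|T\|\le2$,*

$$\mathsf E\operatorname{dist}\big(T\nabla U(\xi),W_j\big)^2\ \le\ (j+1)^2\,p^j\,q\,\|T\|_F^2 .$$

**Proof of Theorem 2:** Put $p:=\sqrt{\pi/2}\,M^2m\alpha$ and $\theta:=2/M$. The claim is trivial if $p\ge1$. Otherwise fix $\varepsilon\in(0,1)$. By Remark 1(i), we may place $S$ as in Lemma 1 and generate the samples from independent copies $(X^i,Y^i)$ of $(X,Y)$.

Let $G$ be an independent standard Gaussian vector. The set $W:=M(S-\hat v)$ is the translate of $W_M$ by $\sum_i(\Psi(Y^i)-X^i)$. Lemma 2 with $U=\|\cdot\|^2/2$ and $T=\theta I$ therefore gives

$$\big(\mathsf E\operatorname{dist}(\theta G,W)^2\big)^{1/2}\le(M+1)\,\theta\sqrt{mp^M}+M\sqrt{\varepsilon m}. \tag{2}$$

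Suppose $\operatorname{sym}(\hat v,S)\le\alpha$. By Remark 1(ii) there is a unit vector $u$, depending only on the samples, such that

$$u^Tw\le M\alpha\operatorname{diam}S\le\theta\qquad\text{for all }w\in W.$$

Given such samples, the expectation of $\operatorname{dist}(\theta G,W)^2$ is at least $\theta^2\,\mathsf E(G_1-1)_+^2>\theta^2/14$.

The probability to be bounded does not depend on $\varepsilon$. Letting $\varepsilon\to0$ in (2) yields

$$\mathsf P\big(\operatorname{sym}(\hat v,S)\le\alpha\big)\le14(M+1)^2mp^M .$$

Finally, $14(M+1)^2\le56^M$ and $56\sqrt{\pi/2}<71$. □

The next proof uses the measure-preserving dynamics familiar from hybrid Monte Carlo [6]. For two Gaussian potentials and $T=I$, these dynamics reduce to the rotation used by Maurey and Pisier [11].

**Proof of Lemma 2:** We use induction on $j$, for all $U$ and $T$ simultaneously. The case $j=0$ follows from (1). For $j\ge1$, solve

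$$\dot y_t=T\nabla U(\xi_t),\qquad \dot\xi_t=-T^T\nabla V(y_t),\qquad (y_0,\xi_0)=(Y^j,\xi).$$

The vector field is globally Lipschitz and divergence-free, and it conserves $V(y)+U(\xi)$. Hence at each fixed time $t$, the vectors $y_t$ and $\xi_t$ are independent, with densities $e^{-V}$ and $e^{-U}$. The whole trajectory is independent of $W_{j-1}$.

The displacement $\Psi(y_1)-\Psi(y_0)$ belongs to $S-\Psi(Y^j)$. Therefore

$$\operatorname{dist}(T\nabla U(\xi),W_j)\le\operatorname{dist}(r,W_{j-1}),\qquad r:=T\nabla U(\xi)-\big(\Psi(y_1)-\Psi(y_0)\big).$$

Along the trajectory,

$$\frac d{dt}\Psi(y_t)=\big(I-\nabla^2V(y_t)\big)T\nabla U(\xi_t),\qquad \frac d{dt}T\nabla U(\xi_t)=-T\nabla^2U(\xi_t)T^T\nabla V(y_t).$$

Integrating these identities gives

$$r=\int_0^1\nabla^2V(y_t)\,T\nabla U(\xi_t)\,dt+\int_0^1(1-t)\,T\nabla^2U(\xi_t)T^T\nabla V(y_t)\,dt .$$

Each integrand is again a matrix times the gradient of a potential at a point independent of that matrix. To apply the induction hypothesis, put $\theta:=2/j$, $\beta:=1+1/j$, and

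$$P_t:=\beta\,\nabla^2V(y_t)T,\qquad Q_t:=\frac\beta\theta\,T\nabla^2U(\xi_t)T^T .$$

Then

$$r=\int_0^1\frac1\beta\,P_t\nabla U(\xi_t)\,dt+\int_0^1\frac{\theta(1-t)}\beta\,Q_t\nabla V(y_t)\,dt. \tag{3}$$

The scalar weights in (3) have total mass $(1+\theta/2)/\beta=1$. Both $P_t$ and $Q_t$ have operator norm at most $\beta\theta$, and $(j-1)\beta\theta\le2$. By (1),

$$\mathsf E\|P_t\|_F^2\le\beta^2p\|T\|_F^2,\qquad \mathsf E\|Q_t\|_F^2\le\beta^2q\|T\|_F^2 .$$

Condition on $y_t$ and apply the induction hypothesis to $P_t$ and the $q$-potential $U$. Likewise, condition on $\xi_t$ and apply it to $Q_t$ and the $p$-potential $V$. After averaging, each of the two vectors in (3) has expected squared distance from $W_{j-1}$ at most

$$j^2p^{j-1}\beta^2pq\,\|T\|_F^2=(j+1)^2p^jq\,\|T\|_F^2 .$$

The squared distance from a convex set is convex, so Jensen's inequality applied to (3) completes the induction. □

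## 5. Construction of the Potential

We obtain $V$ from one step of the Jordan–Kinderlehrer–Otto scheme [8], with the entropic regularization of [10]. The fixed-point argument below is of the kind used in [4]. Preserving convexity along such an iteration is an idea of Fathi, Gozlan and Prod'homme [7].

Fix $\varepsilon\in(0,1)$ and a convex body $S$, and let $\kappa(z):=e^{-\|z\|^2/(2\varepsilon)}$. For a continuous concave function $a$ on $S$, define

$$w_a:=\kappa*(1_Se^a),\qquad \mathcal Ta:=-\ln\big(\kappa*w_a^{\varepsilon-1}\big)\big|_S .$$

We have $\ln w_a(y)=-\|y\|^2/(2\varepsilon)+O(1+\|y\|)$, so the second convolution is finite on all of $\mathbb{R}^m$.

Convolutions of logconcave functions are logconcave [12], so $w_a^{\varepsilon-1}$ is logconvex. By Hölder's inequality its convolution with $\kappa$ is logconvex too. Thus $\mathcal Ta$ is continuous and concave. The definitions also give

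$$\|\mathcal Ta-\mathcal Ta'\|_\infty\le(1-\varepsilon)\|a-a'\|_\infty .$$

Hence $\mathcal T$ has a unique fixed point $a$. Write $w_S:=w_a$, and let $(X,Y)$ have density

$$|S|^{-1}1_S(x)\,e^{a(x)}\,\kappa(x-y)\,w_S(y)^{\varepsilon-1}. \tag{4}$$

The equation $a=\mathcal Ta$ says that $X$ is uniform on $S$. The density of $Y$ is $e^{-V}:=w_S^\varepsilon/|S|$, so $V$ is smooth and convex. Differentiation gives

$$\Psi(y)=y-\nabla V(y)=\mathsf E[X\mid Y=y]\in S,\qquad \nabla^2V(y)=I-\varepsilon^{-1}\operatorname{Cov}(X\mid Y=y).$$

It follows that $0\preceq\nabla^2V\preceq I$ and $\mathsf E\|X-\Psi(Y)\|^2\le\varepsilon m$. With $J:=\mathsf E\nabla^2V(Y)=\mathsf E\nabla V(Y)\nabla V(Y)^T$, we also obtain

$$\mathsf E(Y-X)(Y-X)^T=\varepsilon I+(1-\varepsilon)J. \tag{5}$$

Two facts remain to be shown. The second is an analogue of Petty's minimal surface area position [9].

**Proposition 1.** *If $S$ contains a segment of length $L$ parallel to the unit vector $u$, then $u^TJu\le\sqrt{2\pi}\,m/L$.*

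**Proposition 2.** *For every $p\in(0,1)$, some invertible linear image of $S$ has $J=pI$.*

**Proof of Lemma 1:** Choose the image given by Proposition 2, and apply Proposition 1 to a diameter. □

**Proof of Proposition 1:** We first show that $w_{S'}\le w_S$ for convex bodies $S'\subset S$. The ratio $c:=\sup w_{S'}/w_S$ is finite, because both fixed points are bounded. The fixed-point equations give

$$w_{S'}=\kappa*\frac{1_{S'}}{\kappa*w_{S'}^{\varepsilon-1}}\ \le\ c^{1-\varepsilon}\,\kappa*\frac{1_S}{\kappa*w_S^{\varepsilon-1}}=c^{1-\varepsilon}w_S .$$

Thus $c\le c^{1-\varepsilon}$, and so $c\le1$.

Next we combine this monotonicity with conservation of mass, following Crandall and Tartar [5]. For $0<t<L$, the body $S':=S\cap(S+tu)$ contains a translate of $(1-t/L)S$. Our construction commutes with translations. So both $f:=e^{-V}$ and $f(\cdot-tu)$ dominate $w_{S'}^\varepsilon/|S|$, whose integral is $|S'|/|S|\ge1-mt/L$. Hence $\int|f-f(\cdot-tu)|\le2mt/L$, and Fatou's lemma gives

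$$\int|\partial_uf|\le2m/L. \tag{6}$$

Let $v$ be the restriction of $V$ to a line parallel to $u$. Since $0\le v''\le1$, we have $v\ge\min v+(v')^2/2$. Therefore

$$\int v''e^{-v}\le e^{-\min v}\int v''e^{-(v')^2/2}\le\sqrt{2\pi}\,e^{-\min v}=\frac{\sqrt{2\pi}}2\int\big|(e^{-v})'\big| .$$

Integrate over all such lines and apply (6). □

**Proof of Proposition 2:** For $\Gamma\succ0$, repeat the construction with the kernel $(\det\Gamma)^{1/2}\kappa(\Gamma^{1/2}z)$, and let $\pi_\Gamma$ be the resulting law (4). This amounts to applying the original construction to $\Gamma^{1/2}S$ and mapping back. Put

$$R(\Gamma):=\mathsf E_{\pi_\Gamma}(Y-X)(Y-X)^T.$$

The maps $\mathcal T$ depend continuously on $\Gamma$ and share the contraction factor $1-\varepsilon$. So their fixed points are continuous in $\Gamma$, and dominated convergence shows that $R$ is continuous.

Let $h$ denote differential entropy. Consider laws $\pi$ of $(X,Y)$ with finite entropies and second moments, under which $X$ is uniform on $S$. Define

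$$\Phi_\Gamma(\pi):=\varepsilon h(X,Y)+(1-\varepsilon)h(Y)-\tfrac12\mathsf E(Y-X)^T\Gamma(Y-X).$$

Writing $\pi^Y$ for the law of $Y$, formula (4) gives

$$\varepsilon\,\mathrm{KL}(\pi\,\|\,\pi_\Gamma)+(1-\varepsilon)\,\mathrm{KL}(\pi^Y\|\,\pi_\Gamma^Y)=-\Phi_\Gamma(\pi)+\text{a constant independent of }\pi,$$

because the terms in $\ln w_S(Y)$ cancel. Hence $\pi_\Gamma$ maximizes $\Phi_\Gamma$.

The function $g(\Gamma):=\max_\pi\Phi_\Gamma(\pi)$ is a maximum of affine functions, and $-R(\Gamma)/2$ is a continuous selection of its subgradients. Therefore $g$ is differentiable, with $\nabla g=-R/2$.

Put $p':=\varepsilon+(1-\varepsilon)p$. We claim that $g(\Gamma)+\frac{p'}2\ln\det\Gamma$ attains its minimum over $\Gamma\succ0$. Test $\Phi_\Gamma$ on $Y=X+N$, where $N$ is an independent centered Gaussian vector with covariance $\Gamma^{-1}$. Use coordinates in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. Conditioning reduces entropy, so

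$$h(Y_i\mid Y_{<i})\ge\max\{h(N_i),\,h(X_i\mid X_{<i})\}.$$

The numbers $h(X_i\mid X_{<i})$ are each at most $\ln\operatorname{diam}S$ and sum to $\ln|S|$. They are therefore bounded below, uniformly in the basis. Using also $h(X,Y)=h(X)+h(N)$, we obtain

$$g(\Gamma)+\frac{p'}2\ln\det\Gamma\ \ge\ \frac{1-\varepsilon}2\sum_{i=1}^m\big[p\ln\gamma_i+(-\ln\gamma_i)_+\big]-K,$$

with $K$ independent of $\Gamma$. Each summand is nonnegative and tends to infinity as $\gamma_i\to0$ or $\gamma_i\to\infty$. This proves the claim.

At a minimizer, $R(\Gamma)=p'\Gamma^{-1}$. For the body $\Gamma^{1/2}S$, the left side of (5) then equals $p'I$, which means that $J=pI$. □

## 6. Consequences for the Pre-conditioned System

Let $\vartheta$ be the parameter of a logarithmically homogeneous self-concordant barrier for $C$. Let $\tau_F$ be the largest value of $\operatorname{dist}(x,\partial C)/\|x\|$ over solutions of $F$, with both quantities measured in the $\hat s$-norm of [1].

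For $\hat v\in\operatorname{int}H^\circ_{\bar s}$ and $\alpha=\operatorname{sym}(\hat v,H^\circ_{\bar s})$, Corollary 1 of [1] gives

$$\frac{\alpha}{\vartheta(1+\alpha)}\le\tau_F\le\frac\alpha{1+\alpha}.$$

It also shows that the interior-point method of [1] solves the re-normalized system in at most $\lceil9\sqrt\vartheta\ln(11\vartheta(1+1/\alpha))\rceil$ Newton steps.

**Corollary 2.** *Let $M\le m/2$ and $0<\delta\le1/2$, and put $\alpha_0:=m^{-1}(\delta/m)^{1/M}$.*

*(i) Under the assumptions of Section 1, pre-conditioning with the mean of $M$ independent uniform points of $H^\circ_{\bar s}$ gives, with probability at least $1-\delta$,*

$$\tau_F\ge\frac{\alpha_0}{142M^2\vartheta}$$

*and at most $\lceil9\sqrt\vartheta\ln(11\vartheta(1+71M^2/\alpha_0))\rceil$ Newton steps.*

*(ii) For every sampling rule there is a system satisfying those assumptions, with $C=\mathbb{R}^n_+$ and $n\le m+2$, on which with probability greater than $\delta$ either $\hat v\notin\operatorname{int}H^\circ_{\bar s}$ or $\tau_F\le72\alpha_0$.*

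*Proof.* Part (i) follows from Theorem 2. For (ii), write the polytope from the proof of Corollary 1 as $\{v:A^Tv\le\bar s\}$ with $\bar s=(1,\dots,1)^T$. Because it is bounded, $A$ has rank $m$, and Stiemke's lemma gives $x>0$ with $Ax=0$. Now use $\tau_F\le\operatorname{sym}(\hat v,H^\circ_{\bar s})$. □

**Remark 2.** If the joint law of the samples is within total variation distance $\eta$ of the independent uniform law, the failure probabilities in Theorem 2 and Corollary 2(i) increase by at most $\eta$. These results therefore apply to the endpoints of $M$ independent random walks that have mixed.

## 7. Summary and Open Questions

For every fixed number of independent uniform samples, we have found the optimal dependence of the guaranteed symmetry on both the dimension and the failure probability. Linear feasibility problems with at most $m+2$ variables already give the worst case, and plain averaging is optimal up to a factor depending only on $M$.

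Our bounds leave a gap of order $M^2$ when $M$ grows, and we do not know whether Theorem 2 holds with an absolute constant in place of $71M^2$. The analysis also uses independence, so it does not cover the average of a short correlated trajectory, as used in the experiments of [1].
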